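\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\LTLf}{\ensuremath{\mathsf{LTL_f}}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathrel{\mathsf{U}}}
\newcommand{\pre}[1]{\overline{#1}}
\newcommand{\tp}[1]{\mathbf{#1}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\Real}{\mathsf{Real}}
\newcommand{\BReal}{\mathsf{BReal}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\dcl}{\mathrm{dcl}}
\newcommand{\Ar}{\mathfrak A}
\newcommand{\Un}{\mathfrak U}
\newcommand{\EE}{\mathcal E}
\newcommand{\II}{\mathcal I}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\at}{\mathit{at}}
\newcommand{\keep}{\mathit{keep}}
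\newcommand{\Leq}{\mathit{Le}}
\newcommand{\Less}{\mathit{Lt}}
\newcommand{\Zero}{\mathit{Zero}}
\newcommand{\Suc}{\mathit{Succ}}
\newcommand{\Limit}{\mathit{Lim}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{A Classification of Arithmetic Constraint Languages\\ for LTLf Synthesis with Lookback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reactive synthesis for \LTLf{} modulo arithmetic is undecidable when properties use \emph{lookback} to compare values from consecutive instants. Winkler showed that a symbolic fixpoint iteration still solves the problem if all atoms are monotonicity constraints over the rationals, or periodicity constraints over the integers. We ask which other atoms could be allowed.

We answer this question for every finite set $\Gamma$ of relations that contains equality and is definable in linear integer, linear rational, or nonlinear real arithmetic. Realizability with atoms from $\Gamma$ is decidable if and only if there is a definable map $p$, with fibres of bounded size, such that each relation of $\Gamma$ is a Boolean combination of unary constraints, equations $p(x)=p(y)$ and, except over the integers, comparisons $p(x)<p(y)$. Up to such a change of variables, the two known languages are thus the only ones. In the decidable case the problem is 2EXPTIME-complete and the iteration always converges. For every other $\Gamma$, either the iteration recognizes all realizable properties and the problem is $\Sigma^0_1$-complete, or the problem is $\Pi^1_1$-hard. These undecidability results hold already under bounded lookback, which refutes a decidability claim made for that fragment.
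\end{abstract}

\section{Introduction}

In \LTLf{} modulo theories~\cite{GGG22}, the atoms of a temporal property over finite traces are first-order constraints. With \emph{lookback}, an atom can mention both a variable $v$ and its value $\pre v$ at the preceding instant. The synthesis problem for this logic was studied by Winkler~\cite{W25}. Her procedure computes formulas $\Win_0,\Win_1,\dots$ that describe where the agent can win within $0,1,\dots$ steps. The sequence need not converge, and over arithmetic the problem is undecidable. It does converge for two choices of atoms: \emph{monotonicity constraints} (MCs) over $\QQ$, such as $x<\pre y$ and $x\le 3$, and \emph{integer periodicity constraints} (IPCs), such as $x=\pre y$, $x<3$ and $x\equiv_5 y+1$.

Both languages were first studied for satisfiability and model checking~\cite{DD07,Demri06}. Nothing in their definitions suggests that they mark the limit for synthesis, and a modeller who needs one more atom will want to know whether it can be added. The answer can be delicate.

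\begin{example}\label{exa:intro}
A controller handles real-valued rates. Besides $x=y$ and $x<y$, its specification may say that a loop gain is below one, $xy<1$, and that two rates fit into a fixed capacity, $x+y<c$. These atoms may be applied to any current or previous values. Our results show that realizability is decidable for $c=1$ and $c=\sqrt2$, but undecidable for $c=2$ and $c=\frac12$. For real algebraic $c$, it is decidable exactly if $c=2\cos(\pi q)$ for a rational $0<q<1$.
\end{example}

We consider all \emph{constraint languages}: finite sets $\Gamma$ of relations that contain equality and are definable in linear integer, linear rational, or nonlinear real arithmetic. The number of variables and the temporal structure of properties are unrestricted. Our contributions are as follows.
\begin{compactenum}[(1)]
\item Realizability over $\Gamma$ is decidable exactly if $\Gamma$ is \emph{folded}, that is, arises from MCs or IPCs by a finite-to-one change of variables (Thm.~\ref{thm:main}). These are also exactly the languages on which Winkler's iteration always converges. For linear atoms the criterion can be read off the syntax (Cor.~\ref{cor:linear}).
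\item For each remaining language, either every realizable property can be realized in a bounded number of steps and realizability is $\Sigma^0_1$-complete, or realizability is $\Pi^1_1$-hard (Thm.~\ref{thm:degrees}). So the iteration decides, or semi-decides, realizability over $\Gamma$ whenever any algorithm does.
\item These lower bounds persist for properties with $K$-bounded lookback, where $K$ depends only on $\Gamma$ (Thm.~\ref{thm:bl}). Hence \cite[Thm.~6]{W25} does not hold as stated.
\end{compactenum}

After a discussion of related work, Sec.~\ref{sec:background} fixes notation. Sec.~\ref{sec:classification} proves the classification, Sec.~\ref{sec:consequences} draws consequences, and Sec.~\ref{sec:conclusion} concludes. Three proofs are deferred to the appendix.

\paragraph{Related work.}
Propositional \LTLf{} synthesis is 2EXPTIME-complete~\cite{DV15}, and synthesis modulo theories without lookback can be solved by Boolean abstraction~\cite{RS23}. For comparisons across instants, the closest results besides~\cite{W25} concern order and equality on infinite traces. Bhaskar and Praveen~\cite{BP24} prove realizability 2EXPTIME-complete for domains with the completion property, such as $(\QQ,<,=)$, and undecidable over $(\ZZ,<,=)$. Exibard, Filiot and Khalimov~\cite{EFK21} find the same contrast for register automata. Other work restricts one player~\cite{BP24,EFK21}, bounds the registers of the controller~\cite{DFR26}, or accelerates the iteration~\cite{HD24}. We know of no published classification of arithmetic languages for synthesis.

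Our lower bounds adapt classical tools: the game semantics of inductive definitions and Moschovakis' stage comparison theorem~\cite{Mos74}. That an unbounded induction provides enough arithmetic for undecidability is known from finite model theory~\cite{McC90,LW00,BK21}. The main new ingredient is Thm.~\ref{thm:structure}, which determines the arithmetic languages \emph{without} unbounded inductions. Its conclusion resembles Pillay and Steinhorn's description of $\omega$-categorical o-minimal structures~\cite{PS86}. Similar finite covers occur in the classifications of Simon~\cite{Sim22} and of Bodirsky and Bodor~\cite{BB18}. All three concern $\omega$-categorical structures, whereas we assume neither $\omega$-categoricity nor that $\Gamma$ defines the order.

\section{Background}\label{sec:background}

\paragraph{Constraint languages.}
Throughout, $\Ar$ is one of $(\ZZ,+,<,0,1)$, $(\QQ,+,<,0,1)$ and $(\RR,+,\cdot,<,0,1)$, and $D$ is its domain. We call the first the \emph{integer case} and the other two the \emph{dense case}. All three theories are decidable. Unless parameters are named, \emph{definable} means first-order definable in $\Ar$ without parameters. In the integer case we use quantifier elimination and the fact that definable functions are piecewise affine~\cite{Clu03}. In the dense case we use o-minimality, the monotonicity theorem and cell decomposition~\cite{vdD98}.

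A \emph{constraint language} $\Gamma$ is a finite set of definable relations that contains equality. A \emph{$\Gamma$-formula} is a first-order formula over the structure $(D,\Gamma)$. Bold letters denote tuples.

\paragraph{Reactive synthesis.}
We follow~\cite{W25}. A \emph{$\Gamma$-property} $\psi$ is an \LTLf{} formula over a finite set $V=X\uplus Y$ of Boolean and $D$-valued variables. Its atoms are Boolean variables and expressions $R(u_1,\dots,u_k)$, where $R\in\Gamma$ and each $u_i$ is a data variable $v$ or its lookback $\pre v$. Atoms with lookback are true at the first instant, and $\X$ is the strict next operator.

At each instant, the environment assigns $X$ and then the agent assigns $Y$. The property is \emph{realizable} if the agent has a strategy under which every play has a nonempty finite prefix satisfying $\psi$. It is \emph{boundedly realizable} if, for some strategy, the lengths of these prefixes have a common bound. We write $\Real(\Gamma)$ and $\BReal(\Gamma)$ for the two decision problems.

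\paragraph{Winning conditions.}
Take a DFA for $\psi$, of at most doubly exponential size~\cite{DV15}, whose initial state $q_0$ is rejecting and has no incoming edge. Let $\delta_{q,q'}(\pre V,V)$ be the guard from $q$ to $q'$, with lookback atoms replaced by $\top$ if $q=q_0$. Let $\Win_0(q)$ be $\top$ for accepting $q$ and $\bot$ otherwise, and put
\[
\Win_{i+1}(q)=\Win_i(q)\vee\Big(\forall X\,\exists Y\,\bigvee\nolimits_{q'}\big(\delta_{q,q'}\wedge\Win_i(q')\big)\Big)[\pre V/V],
\]
where the substitution renames each $\pre v$ to $v$. This is the iteration of~\cite{W25}, whose AND-OR-graph additionally splits each guard between the players. The formula $\Win_i(q)$ holds where the agent can force acceptance within $i$ steps. Thus $\psi$ is boundedly realizable iff some sentence $\Win_i(q_0)$ is true~\cite[Thm.~2]{W25}, and $\BReal(\Gamma)$ is in $\Sigma^0_1$. As in any reachability game, the transfinite continuation of the iteration yields the full winning region. The iteration \emph{converges} if there is a finite $i$ with $\Win_{i+1}(q)\equiv\Win_i(q)$ for all $q$.

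\paragraph{Inductions.}
An \emph{induction} over $\Gamma$ is a finite system of rules $P_j(\tp x_j)\Leftarrow\theta_j(\tp x_j)$. Each $\theta_j$ is a first-order formula over $\Gamma$ and the new symbols $P_1,P_2,\dots$, which occur only positively. Stage $0$ is empty, stage $\xi+1$ results from evaluating the right-hand sides at stage $\xi$, and limit stages are unions. The stages increase to the least fixpoint. Borrowing a term of McColm~\cite{McC90}, we call $\Gamma$ \emph{proficient} if some induction with a single rule does not reach its fixpoint at a finite stage.

\section{Classification}\label{sec:classification}

\begin{definition}[Folded language]
A \emph{folding} is a definable map $p\colon D\to D$ whose fibres have bounded finite size. A relation $R(x_1,\dots,x_r)$ is \emph{$p$-folded} if it is a Boolean combination of definable unary conditions on the $x_i$, equations $p(x_i)=p(x_j)$ and, in the dense case only, comparisons $p(x_i)<p(x_j)$. A language is \emph{folded} if all its relations are $p$-folded for one folding $p$.
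\end{definition}

For $p$ the identity we obtain the Boolean combinations of MCs over $\QQ$, and of IPCs with integer constants over $\ZZ$. For $p(x)=|x|$ over $\QQ$, the atom $x+y<0$ becomes available as well. Our main result is the following.

\begin{thm}\label{thm:main}
For a constraint language $\Gamma$, the following are equivalent:
\begin{compactenum}[(i)]
\item $\Real(\Gamma)$ is decidable;
\item $\BReal(\Gamma)$ is decidable;
\item the iteration converges for every $\Gamma$-property;
\item $\Gamma$ is folded.
\end{compactenum}
If they hold, then $\Real(\Gamma)=\BReal(\Gamma)$, and this problem is 2EXPTIME-complete.
\end{thm}

We show in turn that folded languages are decidable, that proficient languages are undecidable, and that every language is folded or proficient.

\paragraph{Folded languages.}
A \emph{$p$-colouring} is a finite partition of $D$ into definable \emph{colours}, each a singleton or infinite, such that $p$ is injective on each colour and the images of any two colours are equal or disjoint. In the dense case we also require colours to be points or open intervals on which $p$ is continuous and monotone.

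Every finite definable partition is refined by a $p$-colouring. First cut it into parts on which $p$ is injective, using the position of an element in its fibre or, in the dense case, the monotonicity theorem. Next partition $D$ into definable blocks, each a singleton or infinite (an open interval in the dense case), so that the image of every part is a union of blocks. Finally intersect the parts with the preimages of the blocks.

The \emph{shape} of a tuple $\tp a$ records the colours of its entries, the equalities among the $p(a_i)$ and, in the dense case, their order. A relation is $p$-folded iff it is a union of shapes for some $p$-colouring.

\begin{lemma}\label{lem:basic}
Let $p$ be a folding. Equality is $p$-folded, and in the dense case so is $<$. If $f$ is definable and $p\circ f=p$, then applying $f$ to an argument of a $p$-folded relation gives a $p$-folded relation.
\end{lemma}
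\begin{proof}
Two elements are equal iff they have the same colour and the same image. In the dense case, their order is determined by their colours if these differ, and by their images otherwise. The last claim follows from the definition.
\end{proof}

\begin{lemma}\label{lem:upper}
If $\Gamma$ is folded, the iteration converges for every $\Gamma$-property, and $\Real(\Gamma)=\BReal(\Gamma)$ is 2EXPTIME-complete.
\end{lemma}
\begin{proof}
Fix a $p$-colouring for which all relations of $\Gamma$ are unions of shapes, and call the images of colours \emph{blocks}. Let $\tp a,\tp a'$ have the same shape, and let $b\in D$. The map $p(a_i)\mapsto p(a_i')$ is a finite partial injection that preserves blocks and, in the dense case, order. It extends to such a map defined on $p(b)$; in the dense case this uses that blocks are points or open intervals. Let $b'$ be the element in the colour of $b$ such that $p(b)\mapsto p(b')$. Then $\tp ab$ and $\tp a'b'$ have the same shape.

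Unions of shapes are therefore closed under quantification. Counting the values of Boolean variables as part of a shape, every $\Win_i(q)$ is a union of shapes, so the iteration converges. With $n$ variables there are $2^{O(n\log n)}$ shapes over $\pre V\cup V$. They can be listed and manipulated using a finite table that depends only on $\Gamma$, so the iteration takes doubly exponential time. Hardness holds already without data~\cite{DV15}.
\end{proof}

\paragraph{Proficient languages.}
Synthesis can evaluate any induction.

\begin{lemma}\label{lem:game}
From an induction $\II$ over $\Gamma$ with a nullary symbol $G$, one can compute a $\Gamma$-property $\psi_\II$ that is realizable iff $G$ holds in the least fixpoint. If $G$ holds at a finite stage, then $\psi_\II$ is boundedly realizable.
\end{lemma}
\begin{proof}
Let $z_1,\dots,z_m$ be the variables of $\II$. We may assume that left-hand sides have the form $P_j(z_1,\dots,z_r)$ and that right-hand sides are in negation normal form. Call a subformula \emph{terminal} if it is a $\Gamma$-literal, $\top$ or $\bot$.

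The agent owns data variables $y_1,\dots,y_m$ and a Boolean variable for each subformula $\chi$, including $G$. Let $\at_\chi$ say that exactly the variable for $\chi$ is true. The environment owns a data variable $x$ and a Boolean variable $e$. Let $\keep=\bigwedge_i y_i=\pre y_i$, and let $\keep_i$ omit the $i$th conjunct. For nonterminal $\chi$ define $\mu_\chi$ by
\[
\begin{array}{l|l}
\chi&\mu_\chi\\\hline
\chi_1\vee\chi_2&\keep\wedge(\at_{\chi_1}\vee\at_{\chi_2})\\
\chi_1\wedge\chi_2&\keep\wedge((e\wedge\at_{\chi_1})\vee(\neg e\wedge\at_{\chi_2}))\\
\exists z_i\,\chi_1&\keep_i\wedge\at_{\chi_1}\\
\forall z_i\,\chi_1&\keep_i\wedge y_i=x\wedge\at_{\chi_1}\\
P_j(z_{i_1},\dots,z_{i_r})&y_1=\pre y_{i_1}\wedge\dots\wedge y_r=\pre y_{i_r}\wedge\at_{\theta_j}
\end{array}
\]
and put $\psi_\II=\at_G\wedge\Phi$, where
\[
\Phi=\Big(\bigvee_{\chi\text{ nonterminal}}(\at_\chi\wedge\X\mu_\chi)\Big)\U\Big(\bigvee_{\chi\text{ terminal}}(\at_\chi\wedge\chi(\tp y))\Big).
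\]
A trace satisfies $\psi_\II$ iff it begins with a play of the usual evaluation game that ends in a true terminal formula.

Suppose $G$ holds at some stage. The agent keeps the current subformula true at a stage that decreases whenever a symbol $P_j$ is unfolded. Every play then ends in a true terminal formula, after boundedly many steps if the initial stage is finite. If $G$ fails in the least fixpoint, the environment keeps the current subformula false in that fixpoint, and no prefix satisfies $\psi_\II$.
\end{proof}

For a rule $P(\tp x)\Leftarrow\theta(\tp x,P)$ with stages $P^\xi$, the \emph{rank} $|\tp a|$ is the least $\xi$ with $\tp a\in P^{\xi+1}$, or $\infty$ if there is none. Add the rules
\begin{align*}
\Leq(\tp x,\tp y)&\Leftarrow\theta(\tp x,\{\tp u\mid\Less(\tp u,\tp y)\}),\\
\Less(\tp x,\tp y)&\Leftarrow P(\tp x)\wedge\neg\theta(\tp y,\{\tp u\mid\neg\Leq(\tp x,\tp u)\}).
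\end{align*}
The next lemma is the stage comparison theorem~\cite{Mos74}. We include the proof because we need its bound on finite stages.

\begin{lemma}\label{lem:stage}
In the least fixpoint, $\Leq(\tp a,\tp b)$ holds iff $|\tp a|<\infty$ and $|\tp a|\le|\tp b|$, and $\Less(\tp a,\tp b)$ holds iff $|\tp a|<|\tp b|$. If $|\tp a|=n$ is finite, true instances appear by stages $2n+1$ and $2n+2$, respectively.
\end{lemma}
\begin{proof}
As $P^\xi=\{\tp u\mid|\tp u|<\xi\}$, the stated relations form a fixpoint, so they contain the least one. For the converse we use induction on $\xi=|\tp a|$. If $\xi\le|\tp b|$, then $\Less(\tp u,\tp b)$ is derived for all $\tp u\in P^\xi$, and $\Leq(\tp a,\tp b)$ follows in one more step. After that step, $\{\tp u\mid\neg\Leq(\tp a,\tp u)\}=P^\xi$. One further step gives $\Less(\tp a,\tp b)$ for all $\tp b$ with $\xi<|\tp b|$.
\end{proof}

\begin{lemma}\label{lem:lower}
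If $\Gamma$ is proficient, then $\Real(\Gamma)$ and $\BReal(\Gamma)$ are $\Sigma^0_1$-hard.
\end{lemma}
\begin{proof}
Take a rule witnessing proficiency, so that every natural number is a rank. Put
\[
\Zero(\tp x)=\theta(\tp x,\emptyset),\qquad
\Suc(\tp x,\tp y)=\Less(\tp x,\tp y)\wedge\theta(\tp y,\{\tp u\mid\Leq(\tp u,\tp x)\}).
\]
By Lem.~\ref{lem:stage} these express $|\tp x|=0$ and $|\tp y|=|\tp x|+1<\infty$. For finite ranks, true instances appear at finite stages.

Given a two-counter machine, represent counter values by ranks, and add a symbol $H_\ell(\tp x,\tp y)$ for each line $\ell$. Its right-hand side is $\top$ if the line halts. For an increment, respectively a test-and-decrement, of the first counter it is
\[
\exists\tp x'(\Suc(\tp x,\tp x')\wedge H_{\ell'}(\tp x',\tp y)),\qquad
(\Zero(\tp x)\wedge H_{\ell'}(\tp x,\tp y))\vee\exists\tp x'(\Suc(\tp x',\tp x)\wedge H_{\ell''}(\tp x',\tp y)),
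\]
where $\ell',\ell''$ are the successor lines. The second counter is symmetric. Finally add $G\Leftarrow\exists\tp x(\Zero(\tp x)\wedge H_0(\tp x,\tp x))$. If the machine halts, $G$ holds at a finite stage. Otherwise $G$ fails in the least fixpoint. Now apply Lem.~\ref{lem:game}.
\end{proof}

\paragraph{The structure theorem.}
It remains to show that there is no third kind of language.

\begin{thm}\label{thm:structure}
Every constraint language that is not proficient is folded.
\end{thm}

The idea is to locate the points at which a relation changes its truth value as one argument moves. Although $\Gamma$ need not define the order, we show that $\Gamma$-formulas determine these points up to finitely many choices (Lem.~\ref{lem:boundary}). Without unbounded inductions, each such point depends on just one other argument, and these dependencies generate classes of bounded size (Lem.~\ref{lem:closure}). The classes will be the fibres of $p$.

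Assume for the proof that $\Gamma$ is not proficient. We work in an $\aleph_1$-saturated, strongly $\aleph_1$-homogeneous elementary extension $\Un$ of $\Ar$. Parameter sets are finite, and juxtaposition denotes union. A \emph{$\Gamma$-type} consists of $\Gamma$-formulas, while a \emph{type} refers to the full arithmetic signature. Let $\dcl(B)$ be the set of elements arithmetically definable over $B$. Let $\cl(B)$ be the union of all finite subsets of $\Un$ that are $\Gamma$-definable over $B$. Since $\Un$ is ordered, $\cl(B)\subseteq\dcl(B)$. An element is \emph{generic} if it lies outside $\dcl(\emptyset)$; in the integer case this means nonstandard.

We use two standard facts about all three theories~\cite{PS86,vdD98,GS84,Clu03}. First, $\dcl$ has the exchange property. Second, no formula $\phi(\tp x,\tp y)$ has the \emph{independence property}: for some $n$ there are no $\tp c_1,\dots,\tp c_n$ such that every $J\subseteq\{1,\dots,n\}$ equals $\{i\mid\phi(\tp c_i,\tp e)\}$ for some $\tp e$.

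Call $a_1,\dots,a_n$ \emph{$\cl$-independent} over $B$ if $a_i\notin\cl(Ba_1\dots a_{i-1})$ for all $i$, and likewise for $\dcl$. By saturation, if two tuples have the same $\Gamma$-type, any extension of one is matched by an extension of the other. Moreover, if $a\notin\cl(B)$, then its $\Gamma$-type over $B$ is realized outside any given countable set. Iterating these two observations gives:
\begin{compactitem}
\item[($\star$)] If $\tp a$ is $\cl$-independent over $B\subseteq B'$, then some tuple with the same $\Gamma$-type over $B$ is $\dcl$-independent over $B'$.
\end{compactitem}
Applied to pairs, ($\star$) transfers the exchange property from $\dcl$ to $\cl$. So neither kind of independence depends on the order of the elements.

Let $\EE$ be the set of equivalence relations on $D$ that are $\Gamma$-definable without parameters and have classes of bounded finite size.

\begin{lemma}\label{lem:closure}
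Any two members of $\EE$ are contained in a third. If $c$ is generic and $c\in\cl(B)$, then $c\mathrel Eb$ for some $b\in B$ and $E\in\EE$.
\end{lemma}
\begin{proof}
For a $\Gamma$-formula $\eta(x,x',\tp z)$, the rule
\[
P(x,y,\tp z)\Leftarrow x=y\vee\exists x'(\eta(x,x',\tp z)\wedge P(x',y,\tp z))
\]
reaches its fixpoint at a finite stage. This is a first-order fact, so it also holds in $\Un$. Hence reachability along $\eta$ is $\Gamma$-definable and takes boundedly many steps, uniformly in $\tp z$. If $\eta$ has bounded out-degree, the number of elements reachable from any one element is therefore bounded. In particular, connectedness in a $\Gamma$-definable undirected graph of bounded degree belongs to $\EE$. This proves the first claim.

For the second, take $B$ minimal with $c\in\cl(B)$. It is nonempty. If $B=\{b\}$, then $b\in\cl(c)$ by exchange. So $b$ and $c$ are adjacent in a $\Gamma$-definable graph of bounded degree, and we are done.

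Suppose instead that $B=C\uplus\{a,b\}$ with $a\ne b$. By minimality and exchange, $B$ is $\cl$-independent, $a\in\cl(Cbc)$ and $b\in\cl(Cac)$. By ($\star$) we may assume that $B$ is $\dcl$-independent. Then $c$ lies in neither $\dcl(Ca)$ nor $\dcl(Cb)$. Write $c=h(a,b)$ with $h$ definable over $C$. Choose $\Gamma$-formulas $\beta,\beta'$ over $C$ such that $\beta(c,a,b)$ and $\beta'(a,c,b)$ hold, each with a uniform finite bound on the number of solutions in its first argument. The $C$-definable set
\[
T=\{(x,y)\mid\beta(h(x,y),x,y)\wedge\beta'(x,h(x,y),y)\}
\]
contains $(a,b)$. We claim that for every $N$ there are $b'$ and distinct $a_0,\dots,a_N$ with
\begin{equation}\label{eq:orbit}
(a_n,b),(a_n,b')\in T\quad(n\le N),\qquad h(a_{n+1},b)=h(a_n,b')\quad(n<N).
\end{equation}
The $a_n$ then form a path for the formula $\exists z(\beta(z,x,b')\wedge\beta'(x',z,b))$. Its out-degree is bounded independently of $b'$, so this contradicts the first paragraph.

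In the dense case, $(a,b)$ is independent over $C$ and so lies in the interior of every $C$-definable set that contains it. The function $h(\cdot,b)$ is not constant near $a$, since $c\notin\dcl(Cb)$, and likewise $h(a,\cdot)$ is not constant near $b$. Hence $h$ is continuous and strictly monotone in each variable on a box around $(a,b)$ inside $T$. Put $a_0=a$. For $b'>b$ close enough to $b$, continuity lets us solve the $N$ equations of \eqref{eq:orbit} inside the box. The sequence $h(a_n,b)$ is strictly monotone, so the $a_n$ are distinct.

In the integer case, shrink $T$ to a $C$-definable set containing $(a,b)$ on which $h$ is affine. Its rational slopes $\lambda,\mu$ are nonzero because $c\notin\dcl(Ca)\cup\dcl(Cb)$. By independence, every nontrivial integer combination of $a,b$ is at nonstandard distance from each element of $\dcl(C)$. Quantifier elimination thus gives $L\ge1$ with $(a,b)+L\ZZ^2\subseteq T$. Choose nonzero $u,v\in L\ZZ$ with $\lambda u=\mu v$, and put $a_n=a+nu$ and $b'=b+v$.
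\end{proof}

To perturb a point in both cases alike, call $\eps>0$ \emph{small over $B$} in the following situation. In the dense case, $\eps$ lies below all positive elements of $\dcl(B)$. In the integer case, $\eps$ is divisible by every standard $n\ge1$ and lies below all positive nonstandard elements of $\dcl(B)$. The appendix verifies:

\begin{lemma}\label{lem:small}
Small elements over $B$ exist, have the same type over $B$, and are closed under multiplication by positive integers. If $\eps$ is small over $B\supseteq Ca$ and $a\notin\dcl(C)$, then $a+\eps$ and $a-\eps$ lie outside $\dcl(B)$ and have the type of $a$ over $C$.
\end{lemma}

For a definable relation $S$, we can thus write $S(a^\pm,\tp b)$ for the truth value of $S(a\pm\eps,\tp b)$, where $\eps$ is any small element over $a\tp b$.

A definable function $D\to D$ is \emph{admissible} if its graph is contained in a member of $\EE$. By Lem.~\ref{lem:closure}, admissible functions are closed under composition. A \emph{derived relation} has the form $S(x_1,\dots,x_r)=R(f_1(x_{i_1}),\dots,f_k(x_{i_k}))$, with $R\in\Gamma$ and admissible $f_j$.

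\begin{lemma}\label{lem:boundary}
Let $S$ be derived, and let $a$ be generic with $a\notin\cl(\tp b)$. Then $S(a^-,\tp b)$, $S(a,\tp b)$ and $S(a^+,\tp b)$ have the same truth value.
\end{lemma}
\begin{proof}
Write $S(x,\tp b)$ as $\phi(\gamma(x),\tp d)$. Here $\phi$ is a $\Gamma$-formula, $\gamma(x)$ is a tuple of admissible functions of $x$ whose first entry is $x$, and $\tp d$ lies in $\cl(\tp b)$. Suppose that $S(a,\tp b)$ is true and $S(a^+,\tp b)$ is false. The other cases follow by negating $\phi$ or reversing the sign of the perturbation. We show that $\phi$ has the independence property.

Let $\pi$ be the $\Gamma$-type of $(\gamma(a),\tp d)$, and fix $n$. We write $c_i$ for the first entry of a tuple $\tp c_i$. Since $a\notin\cl(\tp d)$, there are $\tp c_1,\dots,\tp c_n$ such that each $(\tp c_i,\tp d)$ realizes $\pi$ and $c_1,\dots,c_n$ are $\cl$-independent over $\tp d$. Let $\tau$ be the $\Gamma$-type of $(\tp c_1,\dots,\tp c_n)$. In every realization of $\tau$, the tuple $\tp c_i$ lies in $\cl(c_i)$.

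We claim that for each $J\subseteq\{1,\dots,n\}$ there are a realization $(\tp c_1,\dots,\tp c_n)$ of $\tau$ and a tuple $\tp e$ such that
\begin{compactenum}[(a)]
\item $c_1,\dots,c_n$ are $\cl$-independent over $\tp e$;
\item $(\tp c_j,\tp e)$ realizes $\pi$ for $j\notin J$;
\item $\phi(\tp c_j,\tp e)$ is false for $j\in J$.
\end{compactenum}
We have seen this for $J=\emptyset$. Assume it for $J$, and let $i\notin J$. All conditions depend only on the $\Gamma$-type of the whole configuration, so by (b) we may assume $(\tp c_i,\tp e)=(\gamma(a),\tp d)$. By (a), the set $C=\{c_j\mid j\ne i\}$ is $\cl$-independent over $\gamma(a)\tp d$. By ($\star$) we may further assume that $C$ is $\dcl$-independent over $a\tp b$. As $a$ is generic, exchange gives $a\notin\dcl(C)$.

Take $\eps$ small over $Ca\tp b$ and replace $\tp c_i$ by $\gamma(a+\eps)$. The element $a+\eps$ has the type of $a$ over $C$, and all other $\tp c_j$ lie in $\dcl(C)$. So we still have a realization of $\tau$. Condition (a) persists because $a+\eps\notin\dcl(Ca\tp b)$. The pairs $(\tp c_j,\tp d)$ with $j\ne i$ are unchanged, and $\phi(\gamma(a+\eps),\tp d)$ is false. This proves the claim for $J\cup\{i\}$.

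For every $J$, the type $\tau$ therefore contains the formula $\exists\tp y(\bigwedge_{j\notin J}\phi(\tp x_j,\tp y)\wedge\bigwedge_{j\in J}\neg\phi(\tp x_j,\tp y))$. Since $n$ was arbitrary, $\phi$ has the independence property, a contradiction.
\end{proof}

Over the integers we must also exclude thresholds, such as that of $x<b$ at $x=b$.

\begin{lemma}\label{lem:nocut}
In the integer case, $S(a^-,\tp b)$ and $S(a^+,\tp b)$ agree for every derived $S$, every generic $a$ and every $\tp b$.
\end{lemma}

The proof, given in the appendix, turns a threshold into a dense partial order definable in Presburger arithmetic, and shows that no such order exists. We can now return from $\Un$ to $D$.

\begin{lemma}\label{lem:moves}
For every derived $S(x,\tp y)$ there are $E\in\EE$ and a finite definable partition of $D$ such that $S(a,\tp b)\leftrightarrow S(a',\tp b)$ whenever $a\le a'$ lie in the same part and
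\begin{compactitem}
\item in the dense case, no element of $[a,a']$ is $E$-equivalent to an entry of $\tp b$;
\item in the integer case, neither $a$ nor $a'$ is $E$-equivalent to an entry of $\tp b$.
\end{compactitem}
\end{lemma}
\begin{proof}
In the dense case, Lems.~\ref{lem:boundary} and~\ref{lem:closure} show that in $\Un$ every generic boundary point of $S(\cdot,\tp b)$ is $E$-equivalent to an entry of $\tp b$, for some $E\in\EE$. By saturation and directedness of $\EE$, there are one $E$ and a finite $F\subseteq\dcl(\emptyset)$ such that this holds for all $\tp b$ and all boundary points outside $F$. Partition $D$ into the points of $F$ and the complementary intervals. By o-minimality, $S(\cdot,\tp b)$ is constant on any segment without boundary points.

In the integer case, let $L$ be a common multiple of the moduli in a quantifier-free definition of $S$. Consider nonstandard $a<a'$ outside $\cl(\tp b)$ that have the same sign and are congruent modulo $L$. Call $t\equiv_La$ a \emph{switch} if $S(t,\tp b)$ and $S(t+L,\tp b)$ differ. There are finitely many switches, so they lie in $\dcl(\tp b)$. Let $a=t_0<\dots<t_m=a'$ list $a$, $a'$ and the switches between them. All $t_j$ are generic. Take $\eps$ small over $aa'\tp b$.

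If $t_{j+1}-t_j$ is standard, then $[t_j+\eps,t_{j+1}+\eps]$ contains no switch, because $\eps\notin\dcl(aa'\tp b)$. Otherwise, $[t_j+\eps,t_{j+1}-\eps]$ is nonempty and contains no switch. Either way $S(t_j^+,\tp b)$ and $S(t_{j+1}^+,\tp b)$ agree, by Lem.~\ref{lem:nocut} in the second case. Lem.~\ref{lem:boundary} now gives $S(a,\tp b)\leftrightarrow S(a',\tp b)$.

By Lem.~\ref{lem:closure} and saturation, there are $N\in\mathbb N$ and $E\in\EE$ such that this equivalence holds for all $a\equiv_La'$ of the same sign that lie outside $[-N,N]$ and are not $E$-equivalent to entries of $\tp b$. Partition $\ZZ$ into the points of $[-N,N]$ and the residue classes modulo $L$ on the two remaining half-lines.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:structure}]
For $E\in\EE$, let $p_E(x)$ be the least element of the class of $x$. This is a folding. If $E\subseteq E'$, then $p_{E'}\circ p_E=p_{E'}$, so by Lem.~\ref{lem:basic} every $p_E$-folded relation is $p_{E'}$-folded. As $\EE$ is directed and $\Gamma$ is finite, it suffices to show that each derived $S(x_1,\dots,x_r)$ is $p_E$-folded for some $E\in\EE$. We use induction on $r$, the case $r\le1$ being trivial.

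Apply Lem.~\ref{lem:moves} to each argument of $S$. Take $E$ containing the resulting equivalences, put $p=p_E$, and fix a $p$-colouring refining the resulting partitions.

First consider tuples with $p(x_i)=p(x_j)$ for some $i\ne j$. Let $f_k(x)$ be the $k$th element of the class of $x$, or $x$ if there is none. The condition ``$p(x_i)=p(x_j)$ and $x_j$ is the $k$th element of its class'' is $p$-folded. Where it holds, $S$ agrees with the result of substituting $f_k(x_i)$ for $x_j$. That is a derived relation in $r-1$ variables, to which the induction hypothesis applies.

It remains to show that $S$ agrees on any two tuples $\tp a,\tp a'$ of the same shape in which the entries have pairwise distinct images. We transform both into a common tuple $\tp a''$, changing one entry at a time as permitted by Lem.~\ref{lem:moves}.

In the integer case, entries with singleton colours already agree. For each other position $i$, choose $a_i''$ in the colour of $a_i$ so that the new images differ from each other and from all images of entries of $\tp a$ and $\tp a'$. The replacements can then be made in any order.

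In the dense case, renumber so that $p(a_1)<\dots<p(a_r)$; the same then holds for $\tp a'$. Let $a_i''$ be whichever of $a_i,a_i'$ has the larger image, so that the $p(a_i'')$ increase strictly too. Replace $a_i$ by $a_i''$ in the order $i=r,\dots,1$. At step $i$, the segment between $a_i$ and $a_i''$ is mapped into $[p(a_i),p(a_i'')]$. Entries with smaller index have images below this interval, and entries with larger index have images above it. So Lem.~\ref{lem:moves} applies. The same argument transforms $\tp a'$ into $\tp a''$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
By Lem.~\ref{lem:upper}, (iv) implies (i), (ii), (iii) and the final claim. Statement (iii) implies (i), because convergence and the truth of $\Win_i(q_0)$ can be tested in the decidable theory of $\Ar$. Each of (i) and (ii) implies (iv) by Lem.~\ref{lem:lower} and Thm.~\ref{thm:structure}.
\end{proof}

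\section{Consequences}\label{sec:consequences}

\paragraph{Concrete languages.}
The following necessary condition is immediate from the description by shapes. Let $R$ be a union of shapes for a $p$-colouring, and let $F$ be the union of the singleton colours.
\begin{compactitem}
\item[($\dagger$)] Suppose $a\notin F$ and $p(a)\ne p(b_i)$ for all $i$. In the dense case, $R(\cdot,\tp b)$ is constant near $a$. In the integer case, $R(a',\tp b)\leftrightarrow R(a,\tp b)$ for all but boundedly many $a'$ in the colour of $a$.
\end{compactitem}
For linear atoms this leaves very little room. Call an atom \emph{monadic} if it is a Boolean combination of unary conditions. Atoms with one variable and all congruences are monadic.

\begin{corollary}\label{cor:linear}
Let $D$ be $\QQ$ or $\ZZ$. Let $\Gamma$ consist of equality and finitely many linear equations, disequations, inequalities and, over $\ZZ$, congruences. Then $\Real(\Gamma)$ is decidable iff there is a single $c\in D$ such that every non-monadic atom of $\Gamma$ is equivalent to $x\odot y$ or to $x+y\odot c$. Here $\odot$ is any comparison over $\QQ$, and is $=$ or $\ne$ over $\ZZ$.
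\end{corollary}

The proof is in the appendix. Among linear atoms, MCs and IPCs can thus be extended by one reflection $x\mapsto c-x$ and by nothing else. Nonlinear atoms allow larger symmetry groups.

\begin{example}
Consider the language of Ex.~\ref{exa:intro}, and let $\mathcal G$ be the group of M\"obius maps generated by $1/x$ and $c-x$. Suppose the language is $p$-folded. By ($\dagger$) both generators, hence all elements of $\mathcal G$, preserve $p$ at all but finitely many points. Distinct M\"obius maps agree at no more than two points and fibres are bounded, so $\mathcal G$ is finite. Conversely, if $\mathcal G$ is finite, let $p(x)$ be the least real number in the orbit of $x$. All four atoms are $p$-folded by Lem.~\ref{lem:basic}, after splitting $xy<1$ according to the sign of $y$.

The group is generated by two involutions, so it is finite iff their product $c-1/x$ has finite order. This map has a matrix of determinant $1$ and trace $c$. Its order is therefore finite iff $c=2\cos(\pi q)$ for a rational $0<q<1$.
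\end{example}

\paragraph{Unbounded strategies.}
Winkler proves her procedure complete for bounded realizability and asks whether this restriction can be lifted. We show that over any constraint language where the restriction matters, no algorithm can lift it.

\begin{thm}\label{thm:degrees}
Let $\Gamma$ be a constraint language that is not folded. Then $\BReal(\Gamma)$ is $\Sigma^0_1$-complete. Either $\Real(\Gamma)=\BReal(\Gamma)$, or $\Real(\Gamma)$ is $\Pi^1_1$-hard. In the latter case it is $\Pi^1_1$-complete if $D$ is $\ZZ$ or $\QQ$.
\end{thm}
\begin{proof}
The first claim follows from Thm.~\ref{thm:structure} and Lem.~\ref{lem:lower}. Suppose that some $\psi$ is realizable but not boundedly realizable. Code bits by pairs of equal or unequal data values, and DFA states by tuples of bits. The iteration for $\psi$ then becomes a single rule $P\Leftarrow\theta$ over $\Gamma$. The initial configuration has an infinite ordinal rank. Since ordinal ranks form an initial segment, all ranks up to and including $\omega$ occur. By Lem.~\ref{lem:stage}, the formula
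\[
\Limit(\tp w)=P(\tp w)\wedge\neg\Zero(\tp w)\wedge\forall\tp x\big(\Leq(\tp w,\tp x)\vee\exists\tp y(\Less(\tp x,\tp y)\wedge\Less(\tp y,\tp w))\big)
\]
says that $|\tp w|$ is a limit ordinal.

Consider counter machines with an extra instruction that gives the first counter an arbitrary natural value. Whether all runs halt is $\Pi^1_1$-hard, already for a fixed number of counters (cf.~\cite{AP86}): a machine can guess a branch of a computable tree entry by entry, and halt on leaving the tree. Encode such a machine as in Lem.~\ref{lem:lower}, with one argument per counter and an additional argument $\tp w$ that is passed on unchanged. For the new instruction and the goal use
\begin{align*}
H_\ell(\tp w,\tp x,\dots)&\Leftarrow\forall\tp x'\big(\Leq(\tp w,\tp x')\vee H_{\ell'}(\tp w,\tp x',\dots)\big),\\
G&\Leftarrow\exists\tp w\,\exists\tp x\big(\Limit(\tp w)\wedge\Zero(\tp x)\wedge H_0(\tp w,\tp x,\dots,\tp x)\big).
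\end{align*}
If all runs halt, choose $|\tp w|=\omega$. The universal quantifier then concerns exactly the finite ranks, and well-founded induction on the reachable configurations yields $G$. If some run is infinite, fix any $\tp w$ with $\Limit(\tp w)$. A code of a configuration on this run can enter the fixpoint only after a code of the next configuration has entered. So none enters, and $G$ fails. Lem.~\ref{lem:game} gives hardness.

Finally, a property is unrealizable iff some set of configurations contains the initial ones, contains no accepting one, and allows the environment to keep the play inside it. Over $\ZZ$ and $\QQ$ this is a $\Sigma^1_1$ condition.
\end{proof}

\begin{example}
Both alternatives occur for $\Gamma=\{x=y,\ y=x+1\}$, which is not folded by Cor.~\ref{cor:linear}. Over $\QQ$, the structure $(D,\Gamma)$ consists of infinitely many two-way infinite chains and is $\omega$-saturated. If each move of the environment can be answered by a move into some $\Win_i$, saturation provides one $i$ for all moves. So the transfinite iteration closes at $\omega$, and $\Real(\Gamma)=\BReal(\Gamma)$ is $\Sigma^0_1$-complete. Over $\ZZ$, with $X=\{x,x'\}$ and $Y=\{y,z\}$, the property
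\[
y=x\wedge z=x'\wedge\Big(\X\big(z=\pre z\wedge(y=\pre y+1\vee\pre y=y+1)\big)\U y=z\Big)
\]
asks the agent to walk from one given integer to another. It is realizable but not boundedly realizable, so $\Real(\Gamma)$ is $\Pi^1_1$-complete.
\end{example}

\paragraph{Bounded lookback.}
This restriction from~\cite{W25} concerns the AND-OR-graph of a property. Its AND-nodes are the obligations obtained by formula progression, and its edges are labelled by Boolean combinations of atoms, which we write without redundant literals. Unroll a path using a fresh copy of $V$ for each instant. Join two variables if they share a literal in a label, and contract the edges that come from literals $u=v$. The property has \emph{$K$-bounded lookback} if none of the resulting graphs has an acyclic path longer than $K$. According to \cite[Thm.~6]{W25}, realizability of such properties over linear arithmetic is decidable for every $K$. This is not the case.

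\begin{thm}\label{thm:bl}
For every constraint language $\Gamma$ that is not folded, there is a $K$ such that the lower bounds of Thm.~\ref{thm:degrees} hold for $\Gamma$-properties with $K$-bounded lookback. In particular, realizability of these properties is undecidable.
\end{thm}
\begin{proof}
Consider $\psi_\II$ from Lem.~\ref{lem:game}. The conditions $\at_\chi$ exclude each other, so every obligation after the first instant is $\top$, $\bot$ or some $\mu_\chi\wedge\Phi$, ignoring the marker that the trace must continue. A step into $\mu_\chi\wedge\Phi$ is labelled only by a condition on Boolean variables and a conjunction of equalities between variables. All edges it contributes are contracted. Steps out of $\bot$ test nothing, and $\top$ is final.

Thus on any path, only the single step that enters $\top$ or $\bot$ can contribute uncontracted edges. It involves at most the $2m+1$ data variables $x$, $y_i$, $\pre y_i$. So $\psi_\II$ has $(2m+1)$-bounded lookback. In both of our reductions, $m$ is independent of the machine.
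\end{proof}

The argument in~\cite{W25} aims to show that the formulas $\Win_i$ range over a finite set up to equivalence. However, bounded lookback constrains each path separately, while $\Win_i$ combines tests from different branches. The possibility of a test can enforce a constraint at every step, even though no play performs the test twice.

\begin{example}
Over $\ZZ$, let $X=\{e\}$ with $e$ Boolean, and $Y=\{y,z\}$. Consider $\X\phi$ for
\[
\phi=(\neg e\wedge y=\pre z)\U\big(\pre y=0\vee(e\wedge\pre y=\pre z+1)\big).
\]
The loop at $\phi$ carries the labels $\neg e\wedge\pre y\ne0$ and $y=\pre z$. Each way of leaving it adds at most one uncontracted edge, so the property has $1$-bounded lookback. Yet induction on $i\ge1$ gives $\Win_i(\phi)\equiv y=0\vee(y=z+1\wedge0<y<i)$, and these formulas are pairwise inequivalent.
\end{example}

The construction needs both players. It does not affect the use of bounded lookback in single-trace problems such as monitoring~\cite{GMW26}.

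\section{Conclusion}\label{sec:conclusion}

Among finite arithmetic constraint languages with equality, MCs and IPCs are, up to folding, the only ones for which \LTLf{} realizability with lookback is decidable. On each language, Winkler's iteration is a decision or semi-decision procedure whenever one exists. Decidable fragments with other atoms must therefore restrict how the atoms are used, and bounded lookback is not a sufficient restriction.

Two questions remain open. First, foldedness is semi-decidable, by enumerating foldings and Boolean combinations, and Cor.~\ref{cor:linear} decides it for linear atoms. We do not know whether it is decidable for arbitrary definable relations. Second, our proof does not cover mixed integer and real arithmetic, where the floor function destroys the exchange property.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lem.~\ref{lem:small}]
Existence follows from saturation; in the integer case, any finitely many requirements are met by a standard factorial. Closure under multiples holds because $\dcl(B)$ is closed under division by positive integers, rounded down in the integer case. A small $\eps$ is not in $\dcl(B)$, since otherwise $\eps<\eps$. Hence $a\pm\eps\notin\dcl(B)$ for $a\in B$.

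In the dense case, the type of an element over a set is determined by its position relative to the definable closure of that set. All small elements have the same position relative to $\dcl(B)$. Also $\eps<|a-t|$ for all $t\in\dcl(C)$, so $a\pm\eps$ has the type of $a$ over $C$.

In the integer case, the type of $x$ over a set is determined by the residues of $x$ and the inequalities $nx\le t$, where $n\ge1$ and $t$ is in the definable closure. All residues of $\eps$ vanish. For $t\in\dcl(B)$, we have $n\eps\le t$ iff $t$ is positive and nonstandard. So small elements have the same type over $B$. For $t\in\dcl(C)$, the element $na-t$ is nonstandard because $a\notin\dcl(C)$. It lies in $\dcl(B)$, so adding $\pm n\eps$ does not change its sign.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:nocut}]
Suppose $S(a^-,\tp b)$ and $S(a^+,\tp b)$ differ, and take $\eps$ small over $a\tp b$.

\emph{Step 1: an order with long chains.}
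The element $|a|$ exceeds all standard multiples of $\eps$, and all residues of $\eps$ vanish. By quantifier elimination, $a$ and $a+2\eps$ have the same type over $\eps$. Let $\sigma$ be an automorphism of $\Un$ that fixes $\eps$ and maps $a$ to $a+2\eps$. For $i,j\in\mathbb N$,
\[
S(a+(2i+1)\eps,\sigma^j(\tp b))\leftrightarrow S(a+(2(i-j)+1)\eps,\tp b).
\]
The right-hand side is $S(a^+,\tp b)$ for $i\ge j$ and $S(a^-,\tp b)$ for $i<j$. Hence the relation of $\Gamma$ underlying $S$ has the order property, and $(\ZZ,\Gamma)$ is unstable. Shelah's theorem~\cite[Thm.~II.4.7]{She90} states that an unstable theory has the independence property or the strict order property. The former is excluded. So some parameter-free $\Gamma$-formula defines a strict partial order $\prec$ on tuples of integers with arbitrarily long chains.

\emph{Step 2: a dense order.}
Let $\prec^n$ be the $n$-fold composition of $\prec$. For $n\ge1$, stage $n$ of the rule
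\[
P(\tp u,\tp v)\Leftarrow\forall\tp w(\tp u\prec\tp w\prec\tp v\to P(\tp w,\tp v))
\]
is the complement of $\prec^{n+1}$. As $\Gamma$ is not proficient, there is an $N$ with ${\prec^n}={\prec^N}$ for all $n\ge N$. The relation ${\lhd}={\prec^N}$ is a nonempty definable strict partial order. Because ${\prec^N}={\prec^{2N}}$, any $\tp u\lhd\tp v$ have some $\tp w$ with $\tp u\lhd\tp w\lhd\tp v$.

\emph{Step 3: no such order is definable.}
For linear orders this is known~\cite{PZ20}, and we use a similar dimension argument. For standard tuples $\tp u\lhd\tp v$, let $I(\tp u,\tp v)$ be the nonempty set of $\tp w$ in $\Un$ with $\tp u\lhd\tp w\lhd\tp v$. By quantifier elimination there are $L\ge1$ and linear forms $\ell_1,\dots,\ell_k$ such that membership in any such interval depends only on $\tp w$ modulo $L$ and on comparisons of the $\ell_i(\tp w)$ with standard integers. The \emph{degree} of $\tp w$ is the number of $i$ for which $\ell_i(\tp w)$ is nonstandard. The degree of an interval is the largest degree of its members.

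Choose $I=I(\tp u,\tp v)$ of least degree $d$. By density there are standard $\tp u\lhd\tp u_1\lhd\tp u_2\lhd\cdots$, all below $\tp v$. The intervals $I(\tp u_j,\tp u_{j+1})$ are pairwise disjoint subsets of $I$. By the choice of $I$, each contains some $\tp w_j$ of degree exactly $d$.

Pass to an infinite subsequence on which the residues modulo $L$ agree, and on which each $\ell_i(\tp w_j)$ is always positive nonstandard, always negative nonstandard, or always standard. Different $\tp w_j$ are separated by intervals, so they differ in one of the standard values. Hence some form of the third kind takes infinitely many values. By saturation, $I$ contains a tuple at which this form and the $d$ forms of the first two kinds are all nonstandard. Its degree exceeds $d$, a contradiction.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:linear}]
The listed atoms are $p$-folded for $p(x)=|2x-c|$, by Lem.~\ref{lem:basic} with $f(x)=c-x$. So Thm.~\ref{thm:main} gives decidability.

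Conversely, let $\Gamma$ be $p$-folded, and take $F$ as in ($\dagger$) for a colouring that serves all of $\Gamma$. Consider a non-monadic atom $a_1x_1+\dots+a_nx_n\odot d$ with nonzero integers $a_i$. Then $n\ge2$. Over $\ZZ$ the atom is not an inequality. Otherwise, suitable values of $x_2,\dots,x_n$ would leave arbitrarily many elements of an infinite colour on both sides of the threshold for $x_1$, contrary to ($\dagger$).

In all remaining cases, the equation $\sum_ia_ix_i=d$ has a solution in $D$. By ($\dagger$), every solution satisfies
\begin{equation}\label{eq:wall}
x_1\in F\quad\text{or}\quad p(x_1)=p(x_i)\text{ for some }i>1.
\end{equation}
The solutions include a translate of a sublattice of $\ZZ^n$ of rank $n-1$, which has $\Omega(N^{n-1})$ points in $[-N,N]^n$. Suppose $n\ge3$. For each alternative in \eqref{eq:wall}, choose a coordinate $j$ that it does not mention. The coordinates other than $1$ and $j$ leave boundedly many choices for $x_1$, and the equation then determines $x_j$. So only $O(N^{n-2})$ of the points satisfy \eqref{eq:wall}, a contradiction. Thus $n=2$.

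Over $\ZZ$, write the equation as $ax+by=d$ with $a,b$ coprime, and suppose $|a|\ne|b|$. Given $m$, choose a large $t$ with $b^mt\equiv-d$ modulo $a+b$. The numbers
\[
u_i=\frac{d+(-a)^ib^{m-i}t}{a+b}\qquad(0\le i\le m)
\]
are distinct integers outside $F$ with $au_i+bu_{i+1}=d$. By \eqref{eq:wall} they lie in one fibre of $p$, which is impossible for large $m$. So $|a|=|b|=1$.

Over both domains, the equation of each non-monadic atom is therefore the graph of an affine bijection of $D$ that preserves $p$ at all but finitely many points. Every element of the group generated by these bijections has the same property. Distinct affine maps agree at no more than one point and fibres are bounded, so this group is finite. A finite group of affine maps of $\QQ$ has slopes $\pm1$ and contains no nontrivial translation. It thus consists of the identity and at most one reflection $x\mapsto c-x$.
\end{proof}

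\end{document}
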